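\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\AD}{\boldsymbol{AD}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
\title{Learning Quantum Finite Automata with Queries and Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\it Quantum model learning} asks for the reconstruction of a quantum finite
automaton (QFA) from the answers of an oracle. Qiu showed that measure-once and
measure-many one-way QFA (MO-1QFA and MM-1QFA) are learnable from amplitude
distributions, with a stated cost of $O(n^5|\Sigma|)$ for $n$ states and
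alphabet $\Sigma$. His method finds a basis of the reachable space and then
solves equations under unitarity constraints. In this paper we give a simpler
proof: start from identity matrices, correct each wrong prediction by one
reflection, and extend only the wrongly predicted words. The results are:
(1) this single loop learns both MO-1QFA and MM-1QFA, and its correctness proof
needs neither a basis nor a system of equations; (2) if redundant words are
skipped, it uses at most $1+n(|\Sigma|+1)$ queries and $O(n^3|\Sigma|)$
arithmetic operations.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Angluin \cite{Ang87} proved in 1987 that deterministic finite automata can be
learned in polynomial time from membership and equivalence queries. Tzeng
\cite{Tze92} then treated probabilistic automata, using an oracle that reports
the distribution of states after a given word.

The two basic one-way {\it quantum finite automata} (QFA) are the measure-once
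model (MO-1QFA) of Moore and Crutchfield \cite{MC00} and the measure-many model
(MM-1QFA) of Kondacs and Watrous \cite{KW97}. Qiu \cite{Qiu24} introduced the
quantum analogue of Tzeng's oracle, the {\it amplitude distribution} ($\AD$)
oracle. His main theorem is that both models are polynomially learnable with it,
in time $O(n^5|\Sigma|)$. Approximate learning of QFA, in a different setting,
was studied later by Chu \cite[Chapter 6]{Chu24}.

Qiu's proof, the only earlier one that we know, has three parts for each model.
A search produces some state vectors, and an induction shows that they form a
basis of the reachable space. A system of equations is then solved for unitary
matrices that act correctly on this basis. A second induction shows that every
solution reproduces the target. For the middle part, \cite{Qiu24} appeals to
linear programming. Since the unitarity constraints are quadratic, that part
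needs a further argument. One can use the standard construction of a unitary map
between two families with the same Gram matrix \cite[Theorem 6.1]{BGH24}, which
rests on a matrix decomposition and the completion of an orthonormal basis.

Here one update rule does the work of all three parts. A wrong prediction is
corrected by a reflection, which keeps the hypothesis unitary and spoils no
correct prediction. So there is no system to solve, and each letter is corrected
at most $n$ times. Moreover, the reflection moves vectors only along the error.
A hypothesis that starts from the identity therefore never leaves the span of
the vectors on which it has been checked, and this gives correctness. Linear
independence is tested only in a final speed-up for large alphabets.

The reflection is not new. It is the complex form of Householder's
transformation \cite{Hou58} (see \cite{SSY96,MMT04}), and enlarging the space on
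which two isometries agree by a reflection is the usual step in proving the
Cartan--Dieudonn\'e theorem. Counting the updates of a learner that changes only
when it errs is familiar from Littlestone \cite{Lit88}. The test in the speed-up
is the one used in \cite{Tze92,Qiu24}. What we add, and have not seen elsewhere,
is that the mistakes alone tell the learner which words to explore and when to
stop.

Section 2 fixes the notation. Section 3 contains the algorithm and the whole
proof, and Section 4 applies them to MM-1QFA. Section 5 concludes.

\section{Preliminaries on quantum computing and QFA}

\subsection{Basics in quantum computing}

Vectors are columns in $\mathbb{C}^n$, $\dagger$ is the conjugate transpose, and
$\|u\|^2=u^\dagger u$. A matrix $U$ is {\it unitary} if $U^\dagger U=I$, and $P$
is a {\it projector} if $P^2=P=P^\dagger$. Two matrices $U,V$ {\it agree} at $w$
if $Uw=Vw$. The vectors at which they agree form the subspace $\ker(V-U)$.

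\subsection{Review of one-way QFA}

Let $\Sigma$ be a finite non-empty alphabet, $\varepsilon$ the empty word, and
$Q$ the standard basis of $\mathbb{C}^n$. For $Q_i\subseteq Q$, let $P(i)$ be the
projector onto $\spn Q_i$. Both models have a working alphabet $\Gamma$, a unit
initial vector $|\psi_0\rangle$, a unitary matrix $U(\sigma)$ for each
$\sigma\in\Gamma$, and a projector $P$. As in \cite{Qiu24}, the unnormalized
state after a word is given by
\begin{equation}\label{state}
v(\varepsilon)=|\psi_0\rangle,\qquad
v(x\sigma)=U(\sigma)Pv(x)\qquad(x\in\Gamma^*,\ \sigma\in\Gamma).
\end{equation}
Two automata are {\it equivalent} if they accept each input with the same
probability.

\subsubsection{MO-1QFA}

In an MO-1QFA $\M=(Q,|\psi_0\rangle,\{U(\sigma)\}_{\sigma\in\Sigma},Q_a,Q_r)$,
the set $Q$ is partitioned into accepting and rejecting states. Here
$\Gamma=\Sigma$ and $P=I$, and $x$ is accepted with probability
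\begin{equation}\label{MO}
L_{\M}(x)=\|P(a)v(x)\|^2 .
\end{equation}

\subsubsection{MM-1QFA}

In an MM-1QFA
$\M=(Q,|\psi_0\rangle,\{U(\sigma)\}_{\sigma\in\Gamma},Q_a,Q_r,Q_g)$, the set $Q$
is partitioned into accepting, rejecting and going states. Here
$\Gamma=\Sigma\cup\{\$\}$ with an end-marker $\$\notin\Sigma$, and $P=P(g)$.
With $\sigma_{k+1}=\$$, the acceptance probability is
\begin{equation}\label{MM}
L_{\M}(\sigma_1\cdots\sigma_k)=\sum_{j=1}^{k+1}
\|P(a)v(\sigma_1\cdots\sigma_j)\|^2 .
\end{equation}
The projection of the initial vector in Eq.~(\ref{state}) is discussed in
Remark~\ref{initial}.

\section{Learning MO-1QFA}

We begin with the learning problem.

\begin{definition}[after \cite{Tze92,Qiu24}]
The learner knows $\Sigma$, $Q$ and the partition of $Q$. For any
$x\in\Gamma^*$ it may ask for the vector $\AD(x)=v(x)$. A class of QFA is
{\it polynomially learnable} with this oracle if some learner always returns a
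member of the class equivalent to the target, in time polynomial in $n=|Q|$ and
$|\Sigma|$.
\end{definition}

As in the analysis of \cite{Qiu24}, answers are exact, and an arithmetic
operation on complex numbers (including conjugation and a test for zero) has
unit cost. For MO-1QFA one may read $P=I$ and $\Gamma=\Sigma$ throughout this
section. We allow any known projector $P$, so that nothing has to be repeated in
Section 4.

The learner keeps a unitary guess $V(\sigma)$ for each $U(\sigma)$. The
following lemma corrects one wrong prediction.

\begin{lemma}\label{reflect}
Let $U,V$ be unitary, and suppose that $d=Vu-Uu\neq0$. Then $c=d^\dagger Vu$ is
non-zero, and
\[
V'=\Bigl(I-\frac{dd^\dagger}{c}\Bigr)V
\]
is unitary. It agrees with $U$ at $u$, and wherever $V$ agrees with $U$.
\end{lemma}

\begin{proof}
Expanding $\|Vu-d\|^2=\|Uu\|^2=\|Vu\|^2$ gives $c+\bar c=d^\dagger d>0$. Hence
$c\ne0$, and $R=I-dd^\dagger/c$ satisfies
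\[
R^\dagger R=I+\frac{d^\dagger d-c-\bar c}{|c|^2}\,dd^\dagger=I .
\]
So $V'$ is unitary, and $V'u=Vu-d=Uu$. If $Vw=Uw$, then
$d^\dagger Vw=(Vu)^\dagger Vw-(Uu)^\dagger Uw=0$, and so $V'w=Vw=Uw$.
\end{proof}

\begin{algorithm}[H]
\caption{Algorithm for learning MO-1QFA and MM-1QFA}\label{alg}
\begin{algorithmic}[1]
\State $|\psi_0^*\rangle\gets\AD(\varepsilon)$;\quad
       $V(\sigma)\gets I$ for all $\sigma\in\Gamma$;\quad
       $W\gets$ the list $(\varepsilon)$
\For{each $x$ of the growing list $W$ in turn, and each $\sigma\in\Gamma$}
  \State $u\gets P\,\AD(x)$;\quad $d\gets V(\sigma)u-\AD(x\sigma)$
  \If{$d\neq0$} \Comment{a {\it correction}}
    \State $V(\sigma)\gets
       \Bigl(I-\dfrac{dd^\dagger}{d^\dagger V(\sigma)u}\Bigr)V(\sigma)$;\quad
       append $x\sigma$ to $W$
  \EndIf
\EndFor
\State \Return the automaton $\M^*$ with initial vector $|\psi_0^*\rangle$ and
       matrices $V(\sigma)$
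\end{algorithmic}
\end{algorithm}

The automaton $\M^*$ has the same $Q$ and the same partition as the target.
Write $v^*(x)$ for its states, so that $v^*(\varepsilon)=|\psi_0^*\rangle$ and
$v^*(x\sigma)=V(\sigma)Pv^*(x)$. We prove correctness first and count the cost
afterwards.

\begin{theorem}\label{main}
Algorithm~\ref{alg} halts after at most $n|\Gamma|$ corrections. The returned
matrices are unitary, and $v^*(x)=v(x)$ for every $x\in\Gamma^*$.
\end{theorem}

\begin{proof}
In Step 3 we have $\AD(x\sigma)=U(\sigma)u$. By Lemma~\ref{reflect}, a
correction keeps $V(\sigma)$ unitary and strictly enlarges
$\ker(V(\sigma)-U(\sigma))$. Thus each letter is corrected at most $n$ times.
Since $W$ grows only at corrections, the algorithm halts. For the final list
$W$, put
\[
S=\spn\{Pv(x):x\in W\}.
\]
The returned matrices have two properties.

(I) {\it $V(\sigma)$ agrees with $U(\sigma)$ on $S$.} They agree at $Pv(x)$ once
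the pair $(x,\sigma)$ has been treated, and by Lemma~\ref{reflect} no agreement
is ever lost.

(II) {\it $PV(\sigma)S\subseteq S$.} This holds throughout the run. It holds at
the start, since $V(\sigma)=I$ and $P^2=P$. Suppose it holds just before a
correction at $(x,\sigma)$. Both $x$ and $x\sigma$ are in the final list, so
\[
Pd=PV(\sigma)Pv(x)-Pv(x\sigma)\in S .
\]
The correction changes each vector $V(\sigma)w$ by a multiple of $d$, and hence
preserves the inclusion.

Now we show by induction on $|x|$ that $v^*(x)=v(x)$ and $Pv(x)\in S$. Both
hold for $x=\varepsilon$. If they hold for $x$, then (I) gives
\[
v^*(x\sigma)=V(\sigma)Pv(x)=U(\sigma)Pv(x)=v(x\sigma),
\]
and by (II), $P$ maps this vector into $S$.
\end{proof}

\begin{proposition}\label{cost}
As written, Algorithm~\ref{alg} takes time $O(n^3|\Gamma|^2)$. The same output
can be computed with at most $1+n|\Gamma|$ queries in time $O(n^3|\Gamma|)$.
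All queried words have length at most $n+1$.
\end{proposition}

\begin{proof}
Store $\AD(x)$ with each $x\in W$. A pair $(x,\sigma)$ then costs one query and
$O(n^2)$ operations, the update being computed as $V-d(d^\dagger V)/c$. Since
$|W|\le1+n|\Gamma|$, the first bound follows.

Call $x\in W$ {\it redundant} if $Pv(x)$ is in the span of the vectors $Pv(y)$
with $y$ earlier in $W$. When $x$ is reached, every $V(\sigma)$ already agrees
with $U(\sigma)$ on that span. So a redundant word causes no correction and may
be skipped. At most $n$ words are not redundant, which leaves at most
$n|\Gamma|$ pairs. Redundancy is tested by one Gram--Schmidt step, at cost
$O(n^2)$ for each word of $W$. This gives the second bound.

Finally, every proper prefix of a word of $W$ caused a correction, and so is not
redundant. Hence the words of $W$ have length at most $n$.
\end{proof}

Take $P=I$ and $\Gamma=\Sigma$. By Theorem~\ref{main} and Eq.~(\ref{MO}), $\M^*$
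is an MO-1QFA equivalent to the target. By Proposition~\ref{cost}, {\it MO-1QFA
are polynomially learnable with the $\AD$ oracle, in time $O(n^3|\Sigma|)$.}
If $|\Sigma|\le n^2$, the bound $O(n^5|\Sigma|)$ of \cite{Qiu24} is met even
without skipping.

\begin{example}
Consider the target used as an example in \cite{Qiu24}. It has one letter
$\sigma$, initial vector $(1,0)^T$, and the Hadamard matrix as $U(\sigma)$. The
pair $(\varepsilon,\sigma)$ gives $d=(1-1/\sqrt2,\,-1/\sqrt2)^T$, so
\[
V(\sigma)=I-\frac{dd^\dagger}{1-1/\sqrt2}
=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},
\qquad W=(\varepsilon,\sigma).
\]
The pair $(\sigma,\sigma)$ gives $d=0$, and the algorithm halts.
\end{example}

\section{Learning MM-1QFA}

The measure-many model needs no new argument.

\begin{theorem}\label{mainMM}
Let $\M$ be an MM-1QFA with $n$ states. With at most $1+n(|\Sigma|+1)$ queries
to $\AD$ and in time $O(n^3|\Sigma|)$, one can compute an MM-1QFA $\M^*$ such
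that
\begin{equation}\label{MMeq}
V(\sigma_k)P(g)\cdots V(\sigma_1)P(g)|\psi_0^*\rangle
=U(\sigma_k)P(g)\cdots U(\sigma_1)P(g)|\psi_0\rangle
\end{equation}
for all $\sigma_1\cdots\sigma_k\in(\Sigma\cup\{\$\})^*$. In particular, $\M^*$
is equivalent to $\M$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{main} and Proposition~\ref{cost} with $P=P(g)$ and
$\Gamma=\Sigma\cup\{\$\}$. Eq.~(\ref{MMeq}) is the identity $v^*=v$, and it
makes the sums in Eq.~(\ref{MM}) equal term by term.
\end{proof}

This completes the proof for both models. Two remarks compare the statements
with those of \cite{Qiu24}.

\begin{remark}
The correctness theorems of \cite{Qiu24} are phrased for an arbitrary solution
of the equations set up there. They too follow from the last paragraph of the
proof of Theorem~\ref{main}. Qiu's search ends with a set $\mathcal B$ of at
most $n$ states such that $|\psi_0\rangle\in\mathcal B$ and
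$U(\sigma)P\mathcal B\subseteq\spn\mathcal B$ for $\sigma\in\Sigma$. His
equations say that $V(\sigma)$ agrees with $U(\sigma)$ on $P\mathcal B$ for
$\sigma\in\Gamma$. Thus $S=\spn P\mathcal B$ satisfies (I) for $\sigma\in\Gamma$
and (II) for $\sigma\in\Sigma$. The induction gives $v^*=v$ on $\Sigma^*$ and,
for MM-1QFA, on $\Sigma^*\$$. Also, at most $n$ applications of
Lemma~\ref{reflect} per letter produce a unitary solution of his equations.
\end{remark}

\begin{remark}\label{initial}
Eq.~(\ref{state}), like the oracle of \cite{Qiu24}, applies $P(g)$ before the
first letter, and Theorem~\ref{mainMM} holds for every $|\psi_0\rangle$. The
customary acceptance formula, also given in \cite{Qiu24}, omits this first
projection. The two coincide when $|\psi_0\rangle\in\spn Q_g$.

To learn the customary probabilities for all other initial vectors as well, the
oracle must also omit the first projection. Otherwise an accepting initial state
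gives the answer $0$ on every non-empty word, whether the matrices fix that
state or send it to a rejecting one. So suppose that
$\AD(\sigma)=v(\sigma)=U(\sigma)|\psi_0\rangle$, with Eq.~(\ref{state}) for
$x\neq\varepsilon$. Start Algorithm~\ref{alg} with the one-letter words in $W$
in place of $\varepsilon$. Then (I) and (II) hold as before. At the end, correct
each $V(\sigma)$ at $u=|\psi_0\rangle$ if necessary; by Lemma~\ref{reflect} this
changes nothing on $S$. The same induction, started at the one-letter words,
gives $v^*=v$, and the time is again $O(n^3|\Sigma|)$.
\end{remark}

\section{Concluding remarks}

We have derived the polynomial learnability of MO-1QFA and MM-1QFA from one
reflection formula and one invariant subspace. Unitarity, which was a constraint
to be solved for in \cite{Qiu24}, is here the reason why a correction never
undoes an earlier one. The time bound drops from $O(n^5|\Sigma|)$ to
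$O(n^3|\Sigma|)$.

Like the original proof, ours relies on exact amplitudes. It would be
interesting to know how the corrections behave when the answers are approximate.
Qiu's question of the weakest oracle that permits polynomial learning is not
addressed here.

\end{document}
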